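\documentclass[10pt,letterpaper,onecolumn,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\def\Pb{\mathrm{P_b}}
\def\E{\mathbb{E}}

\title{A Short Proof of the $1/n$ Correction to Density Evolution for Regular LDPC Codes on the Binary Erasure Channel with Finite Iteration Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regular low-density parity-check (LDPC) ensembles on the binary erasure channel (BEC) after a fixed number $t$ of belief propagation (BP) iterations.
Mori, Kasai, Shibuya and Sakaniwa found the coefficient $\alpha$ of $1/n$ in the bit error probability at block length $n$ by summing over neighborhood graphs with at most one cycle.
We obtain the expansion from one induction on time, without counting or classifying neighborhood graphs.
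It gives $\alpha$ through four scalar linear recursions, in $O(t)$ arithmetic operations, with remainder $O(n^{-2})$ uniformly in the erasure probability.
Unrolling the recursions recovers the original formula.
\end{abstract}

\section{Introduction}
Fix integers $l,r\ge2$.
A Tanner graph of the $(l,r)$-regular ensemble is a uniformly random matching between the sockets of $n$ variable nodes of degree $l$ and those of $nl/r$ check nodes of degree $r$.
Parallel edges are allowed.
Write $\Pb(n,\epsilon,t)$ for the probability that a bit sent over the BEC with erasure probability $\epsilon$ is still erased after $t$ BP iterations.
Density evolution \cite{cap} gives its limit $\Pb(\infty,\epsilon,t)$ as $n\to\infty$.
Exact expressions at finite $n$ exist \cite{di,fde}, but their cost grows with $n$.

Mori, Kasai, Shibuya and Sakaniwa \cite{mkss} determined the term of order $1/n$.
They wrote its coefficient as $\beta+\gamma$, where $\beta$ comes from cycle-free neighborhoods of the bit and $\gamma$ from neighborhoods with one cycle.
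The latter are sorted into six types and evaluated by seven auxiliary functions in time $O(t^3)$.
The proof is outlined in \cite{mkss}.
Mori, Tanaka, Kasai and Sakaniwa \cite{mtks} developed the same enumeration at length and extended it to irregular ensembles.
We give a different proof of the main result of \cite{mkss}, in the following form.

\medskip\noindent
\textit{For the $(l,r)$-regular ensemble and fixed $t$, uniformly in $\epsilon\in[0,1]$,}
\begin{equation}\label{main}
\Pb(n,\epsilon,t)=\Pb(\infty,\epsilon,t)+\alpha(\epsilon,t)\frac1n+O\left(\frac1{n^2}\right).
\end{equation}
\textit{The coefficient $\alpha$ is given by Theorem \ref{rec}, and by Theorem \ref{old} it equals the expression $\beta+\gamma$ of \cite{mkss}.}
\medskip

The idea is to strengthen the statement until induction applies.
We allow the graph to have a few loose ends that always send erasures, and ask for the joint moments of the messages arriving at them.
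Removing the neighbors of the loose ends gives the same problem half an iteration earlier.
So we never look further than one edge into the graph.
Section \ref{sec:rec} contains all the probability needed.
Section \ref{sec:old} is algebra that converts the answer to the form in \cite{mkss}.

Removing a node and studying the correlations of the messages it would have received is the cavity method of statistical physics; see Montanari and Rizzo \cite{mr}, and \cite{lmprr} for $1/n$ corrections to free energies on random regular graphs.
Our recursions also resemble the bias and covariance recursions of refined mean field approximation \cite{glm}.
No result of these papers is used.

\section{Main result}
The notation of this section makes sense for any degree distribution pair $(\lambda,\rho)$ with $\kappa\triangleq\lambda'(1)\rho'(1)>0$.
In the regular case $\lambda(x)=x^{l-1}$ and $\rho(x)=x^{r-1}$.
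We count time $k$ in half iterations and put
\begin{equation*}
(\phi_k,d_k,\sigma_k)\triangleq
\begin{cases}
(\epsilon\lambda,\ \lambda'(1),\ 1),&k\text{ even},\\
(\rho,\ \rho'(1),\ 0),&k\text{ odd},
\end{cases}
\qquad x_0\triangleq1,\qquad x_{k+1}\triangleq1-\phi_k(x_k).
\end{equation*}
This is density evolution, whose usual variables are $P(j)=x_{2j}$ and $Q(j)=1-x_{2j-1}$.
Let $y_k,y_k',y_k''$ be the values of $\phi_k,\phi_k',\phi_k''$ at $x_k$.

\begin{theorem}[The coefficient of $n^{-1}$ for regular ensembles]\label{rec}
For the $(l,r)$-regular ensemble, let $u_0=v_0=w_0=c_0=0$ and
\begin{equation}\label{four}
\begin{aligned}
v_{k+1}&=-y_k'w_k,&\qquad
c_{k+1}&=(y_k')^2c_k+\sigma_ky_k'-d_ky_k^2+2v_{k+1},\\
w_{k+1}&=-y_k'v_k+y_k-\sigma_k,&
u_{k+1}&=-y_k'u_k-\tfrac12y_k''c_k.
\end{aligned}
\end{equation}
Then \eqref{main} holds for each fixed $t$, uniformly in $\epsilon\in[0,1]$, with $\Pb(\infty,\epsilon,t)=\epsilon P(t)^l$ and
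\begin{equation*}
\alpha(\epsilon,t)=y_{2t}u_{2t}+\tfrac12y_{2t}'c_{2t}.
\end{equation*}
\end{theorem}

We next recall the formula of \cite{mkss}, which plays no part in the proof of Theorem \ref{rec}.
Let $e_k\triangleq y_k'/d_k$, $A_j\triangleq e_{2j}$ and $B_j\triangleq e_{2j-1}$. Define
\begin{equation}\label{g}
g(j,0,p)\triangleq p,\qquad g(0,s,1)\triangleq1,\qquad
g(j,s,p)\triangleq1-B_j+B_jA_{j-1}\,g(j-1,s-1,p)\quad(j,s\ge1),
\end{equation}
and abbreviate $g(j,s,1)$ to $g(j,s)$.
For $i\ge j\ge0$ and $-1\le s<2j$ with $\nu\triangleq i-j+s\ge0$, let $G(i,j,s)\triangleq1$ if $\nu=0$, and otherwise
\begin{align}
G(i,j,s)&\triangleq(1-B_j)\,g(i,\nu)+B_jA_{j-1}\,G(i,j-1,s-2)&&\text{if }s\ge1,\label{L}\\
G(i,j,s)&\triangleq(1-B_i)\,g(j,\nu)+B_iA_{i-1}\,G(i-1,j,s)&&\text{if }s\le0.\label{R}
\end{align}
Define $Z_k(s)$ for $1\le s\le k$ by $Z_{2j}(s)\triangleq G(j,j,s-1)$, $Z_{2j+1}(1)\triangleq1-A_j$ and
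\begin{equation*}
Z_{2j+1}(s)\triangleq1-2A_j\,g(j,s-1)+A_j^2Z_{2j}(s-1)\qquad(s\ge2).
\end{equation*}
Finally, writing $q=t-j$, set
\begin{align*}
F_{2t}(s)&\triangleq\left[\tfrac12\kappa^s\right]A_tZ_{2t}(s),\\
F_{2j}(s)&\triangleq\left[\tfrac12\lambda''(1)\rho'(1)^2\kappa^{s+q-2}\right]Q(t+1)\,
g\Big(t,q-1,1-B_{j+1}\Big(1-\frac{y_{2j}''}{\lambda''(1)}Z_{2j}(s)\Big)\Big)&&(1\le j<t),\\
F_{2j-1}(s)&\triangleq\left[\tfrac12\rho''(1)\lambda'(1)\kappa^{s+q-1}\right]Q(t+1)\,
g\Big(t,q,1-\frac{y_{2j-1}''}{\rho''(1)}Z_{2j-1}(s)\Big)&&(1\le j\le t).
\end{align*}
We denote the square bracket in $F_k(s)$ by $\pi_k(s)$, and read $F_k(s)$ as $0$ when $\pi_k(s)=0$.

These three lines are $F_{56}(t,s)$, $F_{12}(t,s_1,s_2)$ and $F_{34}(t,s_1,s_2)$ of \cite{mkss}, with $s_1=q$ and $s_2=2t-k+s$.
We have substituted the definitions of its $f$, $H$, $H_2$ and $G_2'$, and written $G(i,j,s)$ for its $G_1(i,j,s)$ and $G(i,j,-1)$ for its $G_2(j,i)$.
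The boundary value $g(0,s,1)=P(0)=1$ is left implicit there.

\begin{theorem}[The formula of Mori, Kasai, Shibuya and Sakaniwa]\label{old}
For the $(l,r)$-regular ensemble, $\alpha(\epsilon,t)=\beta(\epsilon,t)+\gamma(\epsilon,t)$, where
\begin{equation*}
\beta(\epsilon,t)\triangleq-\tfrac12\,l(r-1)(1+\kappa+\dots+\kappa^{t-1})\,\kappa^t\,\epsilon P(t)^l,
\qquad
\gamma(\epsilon,t)\triangleq\sum_{1\le s\le k\le2t}F_k(s).
\end{equation*}
\end{theorem}

\section{Proof of Theorem \ref{rec}}\label{sec:rec}
Messages go to the variable side at even times and to the check side at odd times.
At time $0$ they are all erasures.
Encode a message as a bit $M$, where $M=1$ means ``erased'' at even times and ``known'' at odd times.
Let $\xi$ be the indicator of channel erasure at a variable node, and let $\xi=1$ at a check node.
Both kinds of node then obey one rule at each socket:
\begin{equation}\label{rule}
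1-M_{\rm out}^{k+1}=\xi\prod_{\text{other sockets}}M_{\rm in}^{k}.
\end{equation}
A bit is in error after $t$ iterations when it has $\xi=1$ and receives only erasures at time $2t$.

A \emph{stub} is a special node of degree one, on either side, that always sends an erasure.
What it receives affects nothing.
To \emph{split} a node is to replace it by one stub for each of its sockets.

\begin{lemma}[Splitting]\label{split}
The following hold in any Tanner graph with stubs.
\begin{enumerate}
\item[(a)] Let $S$ be a set of variable nodes erased by the channel, and let $k$ be even.
Splitting the nodes of $S$ does not change whether all their sockets receive erasures at time $k$.
\item[(b)] Splitting a check node adjacent to a stub changes no messages except those sent to that stub.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Known messages stay known, because decoding starts from erasures and the updates are monotone in the set of known messages.
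So if the property holds in one of the two graphs, the sockets of $S$ receive only erasures in that graph up to time $k$.
On such inputs an erased variable node and a stub behave alike.
Hence the messages of that graph up to time $k$ also obey the rules of the other graph, and are its messages.

(b) The check node already sends only erasures on its other sockets.
\end{IEEEproof}

Consider a uniformly random matching with $N$ edges between variable nodes of degree $l$, check nodes of degree $r$ and some stubs.
Suppose that the side receiving at time $k$ has $m+i$ stubs, of which $m$ are marked as \emph{probes}, and that the other side has $j$ stubs.
Let $\Pi_k(m,i,j)$ be the expected product of the $m$ bits that the probes receive at time $k$.

\begin{lemma}[Joint moments]\label{mom}
For fixed $k,m,i,j\ge0$, as $N\to\infty$ through the values for which this ensemble exists,
\begin{equation*}
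\Pi_k(m,i,j)=x_k^m+\frac1N\left[(u_k+iv_k+jw_k)\,mx_k^{m-1}+c_k\binom m2x_k^{m-2}\right]+O(N^{-2}),
\end{equation*}
uniformly in $\epsilon$. Terms with a zero integer coefficient are omitted, here and below.
\end{lemma}
\begin{IEEEproof}
For $k=0$ we have $\Pi_0=1$, as claimed.
Assume the statement at time $k$ for all $m,i,j$.
Drop the subscript $k$, and write a subscript $+$ for $k+1$.
In the ensemble defining $\Pi_+(m,i,j)$, we first compute
\begin{equation*}
\overline\Pi(m,i,j)\triangleq\E\prod_{\text{probes}}(1-M^{k+1}).
\end{equation*}
Expose the $m$ edges at the probes.
The opposite side consists of $j$ stubs and of nodes of degree $d+1$.
A given probe meets a stub with probability $j/N$.
Two given probes meet the same node with probability $d/N+O(N^{-2})$.
The probability of two or more such coincidences is $O(N^{-2})$, so three cases remain.

In each case we apply \eqref{rule}, split the nodes that were met, and discard the exposed edges with the stubs at their ends.
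The unexposed matching is still uniform, and has $N-m$ edges.
Replacing $1/(N-m)$ by $1/N$ costs $O(N^{-2})$.

\emph{No coincidence.}
This has probability $1-\big(mj+\binom m2d\big)/N+O(N^{-2})$.
By Lemma \ref{split}, the product equals the product of $m$ factors $\xi$ and of the bits received at time $k$ by the $md$ new stubs.
The two sides have exchanged roles, so its conditional mean is $(\E\xi)^m\,\Pi_k(md,j,i)$.
Since $(\E\xi)^mx^{md}=\phi(x)^m$ as polynomials in $x$, this is
\begin{equation*}
y^m+\frac1N\left[(u+jv+iw)\,(\phi^m)'(x)+\frac c2\,(\phi^m)''(x)\right]+O(N^{-2}).
\end{equation*}

\emph{One probe meets a stub.}
It receives an erasure, so its factor is $\sigma$.
The conditional mean is $\sigma y^{m-1}+O(1/N)$.

\emph{Two probes meet the same node.}
A check node sends erasures to both, and the product is $0$.
At a variable node their two factors both equal $\xi\prod M^k$, taken over the $d-1$ remaining sockets.
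Thus the conditional mean is $\sigma\epsilon x^{d-1}y^{m-2}+O(1/N)=\sigma(y'/d)\,y^{m-2}+O(1/N)$.

Adding the cases, we find that $\overline\Pi(m,i,j)-y^m$ is, up to $O(N^{-2})$, equal to $1/N$ times
\begin{multline*}
my^{m-1}\Big[y'(u+jv+iw)+\tfrac12y''c+j(\sigma-y)\Big]+\binom m2y^{m-2}\Big[(y')^2c+\sigma y'-dy^2\Big]\\
=-(u_++iv_++jw_+)\,my^{m-1}+(c_+-2v_+)\binom m2y^{m-2},
\end{multline*}
where the equality is \eqref{four}.
Inclusion--exclusion over the probes gives
\begin{equation*}
\Pi_+(m,i,j)=\sum_{h=0}^m(-1)^h\binom mh\,\overline\Pi(h,\,i+m-h,\,j).
\end{equation*}
As $1-y=x_+$, the binomial theorem shows that this alternating sum maps
\begin{equation*}
y^h\mapsto x_+^m,\qquad
hy^{h-1}\mapsto-mx_+^{m-1},\qquad
\tbinom h2y^{h-2}\mapsto\tbinom m2x_+^{m-2},\qquad
(m-h)hy^{h-1}\mapsto-2\tbinom m2x_+^{m-2}.
\end{equation*}
The last of these cancels the term $-2v_+$, and what remains is the statement at time $k+1$.
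\end{IEEEproof}

Now split one variable node of the original ensemble.
Lemma \ref{split}(a) gives $\Pb(n,\epsilon,t)=\epsilon\,\Pi_{2t}(l,0,0)$ with $N=nl$. By Lemma \ref{mom},
\begin{equation*}
\Pb(n,\epsilon,t)=\epsilon x_{2t}^l+\frac1n\Big[\epsilon x_{2t}^{l-1}u_{2t}+\tfrac12(l-1)\epsilon x_{2t}^{l-2}c_{2t}\Big]+O(n^{-2}).
\end{equation*}
This proves Theorem \ref{rec}.

\section{Proof of Theorem \ref{old}}\label{sec:old}
We first put $Z_k$ in a form that matches the recursion for $c_k$.
Let $\mu_{2j}(s)\triangleq g(j,s-1)$ and $\mu_{2j+1}(s)\triangleq1-A_j\,g(j,s-1)$.

\begin{lemma}[A single recursion for $Z_k$]\label{Z}
For any $(\lambda,\rho)$ with $\kappa>0$, and $0\le s\le k$,
\begin{equation}\label{Zrec}
Z_{k+1}(s+1)=2\mu_{k+1}(s+1)-1+
\begin{cases}
\sigma_ke_k,&s=0,\\
e_k^2Z_k(s),&s\ge1.
\end{cases}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We claim that \eqref{R} holds whenever $i>j$ and $\nu\ge1$.
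For $s\ge1$ use induction on $s$.
Apply \eqref{R} to the last term of \eqref{L}, apply \eqref{L} to the last term of \eqref{R}, and expand $g(\cdot,\nu)$ once by \eqref{g}.
Both right-hand sides become
\begin{multline*}
(1-B_i)(1-B_j)+(1-B_j)B_iA_{i-1}\,g(i-1,\nu-1)+(1-B_i)B_jA_{j-1}\,g(j-1,\nu-1)\\
+B_iA_{i-1}B_jA_{j-1}\,G(i-1,j-1,s-2),
\end{multline*}
which proves the claim.

If $k$ is even or $s=0$, then \eqref{Zrec} restates the definitions.
Let $k=2j-1$ and $s\ge1$, and put $B=B_j$ and $f=A_{j-1}\,g(j-1,s-1)$. Then
\begin{equation*}
A_{j-1}\,G(j,j-1,s-2)=(1-B)f+B\big(Z_k(s)-1+2f\big).
\end{equation*}
For $s=1$ both sides are $A_{j-1}$, and for $s\ge2$ this is the claim.
Substituting it and $g(j,s)=1-B+Bf$ into \eqref{L} gives $G(j,j,s)=2g(j,s)-1+B^2Z_k(s)$.
\end{IEEEproof}

For the rest of this section the ensemble is regular, so $y_k=e_kx_k$.

\begin{lemma}[The recursions unrolled]\label{sums}
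With $\omega_k(s)\triangleq d_{k-1}\kappa^{s-1}$,
\begin{equation*}
v_k=\sum_{s=1}^k\omega_k(s)\big(\mu_k(s)-x_k\big),\qquad
c_k=\sum_{s=1}^k\omega_k(s)\big(Z_k(s)-x_k^2\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Regularity gives $P(j)=1-B_j+B_jA_{j-1}P(j-1)$.
Comparing with \eqref{g}, we see that $g(j,s)=P(j)$ for $s\ge j$, and that $D_j\triangleq\sum_{s\ge0}\kappa^s(g(j,s)-P(j))$ satisfies
\begin{equation}\label{D}
D_0=0,\qquad D_j=\theta_jD_{j-1}+1-P(j),\qquad\theta_j\triangleq y_{2j-1}'y_{2j-2}'.
\end{equation}
Two steps of \eqref{four} show that $w_{2j}$ and $v_{2j}/(r-1)$ satisfy \eqref{D} too.
Hence $v_{2j}=(r-1)D_j$ and $v_{2j+1}=-(l-1)A_jD_j$, which is the first formula.

For the second, subtract $x_{k+1}^2=2x_{k+1}-1+e_k^2x_k^2$ from \eqref{Zrec}, multiply by $\omega_{k+1}(s+1)$ and sum over $0\le s\le k$.
The multiplier is $d_k$ for $s=0$ and $d_k^2\omega_k(s)$ otherwise.
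By induction the result is $2v_{k+1}+\sigma_ky_k'-d_ky_k^2+(y_k')^2c_k=c_{k+1}$.
\end{IEEEproof}

Solving the recursion for $u_k$ gives $\alpha=\sum_{k=1}^{2t}\tau_kc_k$, where
\begin{equation*}
\tau_{2t}=\tfrac12y_{2t}',\qquad
\tau_k=\tfrac12(-1)^k\,y_{2t}\,y_k''\prod_{k<h<2t}y_h'\quad(k<2t).
\end{equation*}
For $q<t$ the map $p\mapsto g(t,q,p)$ is affine, has slope $\kappa^{-q}\prod_{2t-2q\le h<2t}y_h'$, and sends $P(t-q)$ to $P(t)$.
It follows from its definition that $F_k(s)$ is affine in $Z_k(s)$, with slope $\tau_k\omega_k(s)$ and with value $\pi_k(s)\,\epsilon P(t)^l$ at $x_k^2$:
\begin{equation*}
F_k(s)=\pi_k(s)\,\epsilon P(t)^l+\tau_k\,\omega_k(s)\big(Z_k(s)-x_k^2\big).
\end{equation*}
Summing and using Lemma \ref{sums}, we get $\gamma=\epsilon P(t)^l\sum_{k,s}\pi_k(s)+\alpha$.

The remaining sum telescopes.
Put $b_{-1}=0$, and $b_{2q}=\kappa^q$, $b_{2q+1}=(r-1)\kappa^q$ for $q\ge0$.
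Then $\pi_{2t-h}(s)=\frac12\kappa^s(b_h-b_{h-1})$, so
\begin{equation*}
\sum_{1\le s\le k\le2t}\pi_k(s)=\frac12\sum_{s=1}^{2t}\kappa^sb_{2t-s}=\frac12(\kappa+r-1)\sum_{q=0}^{t-1}\kappa^{2t-1-q}.
\end{equation*}
Since $\kappa+r-1=l(r-1)$, this says $\gamma=-\beta+\alpha$.
Theorem \ref{old}, and with it the main result, is proved.

\section{Further calculations}
Nothing in this section is needed for the main result.

\subsection{Large iteration number}
The terms $\beta$ and $\gamma$ can each grow exponentially in $t$, and \cite{mkss} asked whether their sum converges below the BP threshold.
The limit for regular ensembles was taken up in \cite{gaps,mtks}.
It can be read off from \eqref{four}.

Take a regular ensemble and $\epsilon$ strictly below its threshold.
Then $P(j),Q(j)\to0$ and $\theta_j\to\theta\triangleq\epsilon\lambda'(0)\rho'(1)$.
We have $\theta<1$, because $\theta=0$ for $l\ge3$ and the threshold is $1/(r-1)$ for $l=2$.
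By \eqref{D}, $D_j\to1/(1-\theta)$.
Two steps of \eqref{four} now give
\begin{equation*}
c_{2j}=\theta_j^2c_{2j-2}+(r-1)(1+\theta)+o(1),
\end{equation*}
so $c_{2j}\to(r-1)/(1-\theta)$.
Next, $u_{2j}=\theta_ju_{2j-2}+O(1)$ is bounded, while $y_{2t}\to0$.
Therefore $\alpha(\epsilon,t)\to\frac12\theta/(1-\theta)$, the error floor coefficient of \cite{amraoui}.

\subsection{The meaning of the two summands}
In \cite{mkss}, $\gamma$ is also identified as the contribution of single-cycle neighborhoods, for irregular ensembles as well.
We include a proof for completeness.
As this statement is about cycles, we count them, following \cite{mkss,mtks}, but Lemmas \ref{split} and \ref{Z} do the evaluation.
(To our recollection, \cite{mtks} also shortens the cycle from both ends, as \eqref{Zrec} does.)

\begin{prop}[Single-cycle neighborhoods]
Fix $t$, $\epsilon$ and polynomial degree distributions $(\lambda,\rho)$ with $\kappa>0$.
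The probability that a uniformly chosen bit is in error, and that its neighborhood of radius $2t$ edges has exactly one cycle, is $\gamma(\epsilon,t)/n+o(1/n)$.
\end{prop}
\begin{IEEEproof}
For $1\le s\le k\le2t$, a $(k,s)$-\emph{lasso} is a path of $2t-k$ edges from the chosen bit (the root) to a node $z$, together with an oriented cycle of $2s$ edges meeting the path only at $z$.
A cycle-free neighborhood has no lasso, and a single-cycle one has exactly two.
Other neighborhoods have boundedly many.
They have total probability $O(n^{-2})$, since each exposed edge closes a cycle with conditional probability $O(1/n)$.
So it suffices to count lassos whose root is in error, and divide by two.

Let $N$ be the number of edges.
A variable node with $a$ ordered sockets can be chosen in $N\lambda^{(a-1)}(1)$ ways, and a check node in $N\rho^{(a-1)}(1)$ ways.
A lasso has as many edges as nodes, each prescribed edge costs a factor $(1+o(1))/N$, and the choice of root costs $1/n$.
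Thus the expected number of $(k,s)$-lassos is $(2\pi_k(s)+o(1))/n$.

Given the lasso, its unused sockets lead in the limit to independent trees, which deliver bits of mean $x_h$ at time $h$.
Consider at each lasso node the product of $\xi$ and these bits.
Averaged over the degree, it has mean $\epsilon\lambda^{(a-1)}(x_h)/\lambda^{(a-1)}(1)$ or $\rho^{(a-1)}(x_h)/\rho^{(a-1)}(1)$, which is $e_h$ when $a=2$.
In the limit these products are independent for distinct nodes.

Use \eqref{rule} and Lemma \ref{split} to split the nodes from the root to $z$ in turn.
What is left of the cycle is a path of $2s-1$ nodes between two stubs. Let $X,X'$ be the bits they receive at time $k$.
The limiting error probability is then the expression $F_k(s)/\pi_k(s)$ with $\E[XX']$ in place of $Z_k(s)$.
By \eqref{rule} and \eqref{g}, $\E X=\E X'=\mu_k(s)$.
Write $XX'=X+X'-1+(1-X)(1-X')$, and evaluate the last product by splitting the end nodes as in Lemma \ref{mom}.
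This shows that $\E[XX']$ obeys \eqref{Zrec}, whose first case is that of two stubs meeting the same node.
Hence $\E[XX']=Z_k(s)$.
\end{IEEEproof}

For regular ensembles, subtracting this from \eqref{main} shows that $\beta$ is the coefficient of $n^{-1}$ contributed by cycle-free neighborhoods.

\section{Outlook}
Regularity enters Lemma \ref{mom} because the ensemble left after splitting is determined by the numbers of edges and stubs.
An irregular version would also have to record the degrees of the removed nodes.
We have not carried this out here, and refer to \cite{mtks} for $\alpha$ in that case.
Other channels seem to need a new idea, since Lemma \ref{split} rests on the monotonicity of erasure decoding.
Finally, our remainder is not shown to be uniform in $t$.
The proof therefore does not explain the accuracy at small block lengths observed in \cite{mkss}.

\end{document}
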